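\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bI}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{How Missing Covariates affect Learning with Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
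When covariates are missing completely at random, stochastic gradient descent for least squares can be debiased at a cost that does not depend on the dimension. Extending this to general losses, including those of support vector machines and quantile regression, has remained an open problem. We settle it for linear prediction in the Euclidean ball, with an arbitrary data distribution and each covariate observed independently with probability $q$.

We give an efficient algorithm which, for every convex Lipschitz loss and in every dimension, has excess risk at most a constant times
\[
\min\Big\{1,\ \frac{\log(1/q)}{\log(1+\sqrt n\,\log(1/q))}\Big\}
\]
after $n$ examples. For the hinge and absolute losses we prove a matching lower bound for all $n$ and $q$. For the Huber and squared hinge losses the optimal rate at fixed $q$ is $(\log(1/q)/\log n)^2$. Finally, we classify all convex margin and regression losses: the dimension-free rate is polynomial at every radius exactly when the loss is real analytic, and is $O(n^{-1/2})$ at every radius exactly when the loss is entire.
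\end{abstract}

\section{Introduction}

Training data often have missing entries, and practitioners commonly respond by discarding incomplete examples or by filling in the gaps. Each remedy has a drawback. The fraction of complete examples decays exponentially with the number of covariates, while imputation changes the objective and leaves a bias that more data cannot remove.

For least squares, theory offers a better option. The gradient is quadratic in the covariates, so reweighting its terms gives an unbiased estimate from a single incomplete example \cite{LW,MN,SBDJ}. This argument does not apply to the hinge, absolute, quantile or Huber losses, whose gradients couple all covariates at once. Sportisse, Boyer, Dieuleveut and Josse \cite[\S 6]{SBDJ} leave general losses as an open problem and identify the construction of a debiased gradient as the obstacle. Earlier, Hazan and Koren \cite[\S 6]{HK} proposed adapting their results on actively queried attributes, which cover support vector regression, to randomly missing data.

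We address this problem through two questions:
\begin{enumerate}
\item Can every convex Lipschitz loss be learned from incomplete examples at a rate independent of the dimension, and what is the best such rate?
\item Which losses retain a polynomial rate, or the usual rate $n^{-1/2}$?
\end{enumerate}
We work in the standard distribution-free model. Examples $(x,y)$ follow an unknown law $\cD$ with $x\in\R^d$ and $\|x\|\le1$, where $\|\cdot\|$ is the Euclidean norm. The risk is
\[
\cL(w;\cD)=\E\big[\ell(\ip wx,y)\big],
\]
where each $\ell(\cdot,y)$ is convex and $1$-Lipschitz on $[-1,1]$. Each of $n$ independent training examples comes with a mask $o\in\{0,1\}^d$ whose entries are i.i.d.\ Bernoulli$(q)$ and independent of the example. The learner knows $q\in(0,1)$, sees $(o,\,o\odot x,\,y)$, and outputs $\hat w$ in the unit ball. We study the minimax excess risks
\[
\cR(n,q,d):=\inf_{\hat w}\sup_{\cD}\Big(\E\,\cL(\hat w;\cD)-\min_{\|w\|\le1}\cL(w;\cD)\Big),\qquad \cR(n,q):=\sup_d\cR(n,q,d),
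\]
and throughout we write
\begin{equation}\label{eq:rate}
\Lambda:=\log(1/q),\qquad \eps_n:=\min\Big\{1,\frac{\Lambda}{\log(1+\Lambda\sqrt n)}\Big\}.
\end{equation}
Our contributions are as follows.
\begin{enumerate}
\item We prove $\cR(n,q)=O(\eps_n)$ for \emph{every} convex Lipschitz loss (Theorem \ref{thm:upper}). The algorithm is SGD on a sequence of polynomial proxy losses. Its analysis rests on a dimension-free second moment bound for debiased polynomial gradients (Theorem \ref{thm:debias}). To our knowledge, no distribution-free guarantee tending to zero uniformly in $d$ was previously known in this model for the hinge or absolute loss.
\item We show that $\eps_n$ is the exact order of $\cR(n,q)$ for piecewise linear losses, simultaneously in $n$ and $q$ (Theorem \ref{thm:linear}). For piecewise quadratic losses the order at fixed $q$ is $\eps_n^2$ (Theorem \ref{thm:quadratic}). The lower bounds come from a pair of distributions on short integer vectors that differ by a constant in the probability that the coordinate sum is nonnegative, yet coincide once any single coordinate is erased.
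\item We answer Question 2 for all convex margin and regression losses: the two regimes correspond to real analytic and to entire losses (Theorem \ref{thm:class}).
\end{enumerate}

\section{Related Work}

Corrections for missing covariates in least squares appear in \cite{LW} for the Lasso and in \cite{MN,SBDJ} for SGD, and \cite{ABDS} analyzes zero imputation in high dimension. The two closest works on other losses are recent. Genans and Scornet \cite{GS} reduce the gradient bias of imputation by deleting further entries and applying Richardson extrapolation, an idea related to simulation-extrapolation \cite{CS}. Ray Choudhury, Verchand, Samworth and Pananjady \cite{RVSP} estimate the parameter of a logistic model with missing covariates by a stochastic approximation scheme tied to the exponential loss, and study how the error depends on $q$. Our results concern arbitrary convex losses and assume no model for the labels.

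A second line of work lets the learner choose which attributes to see \cite{CSS10,HK}, or request several noisy copies of an example \cite{CSS11}. The articles \cite{CSS11,HK} estimate gradients of analytic losses from their Taylor series and handle nonsmooth losses by approximation. Their estimators query the same example repeatedly, which our model does not allow. Bullins, Hazan and Koren \cite{BHK} show that a hard budget on attributes limits the attainable precision for the absolute and hinge losses. Like them, we use distributions that partial observations cannot distinguish. Such distributions are dual to low-degree approximation \cite{BIVW}, and restricting their support without disturbing their marginals is a familiar step in that subject \cite{BT}. We carry it out by an orthogonal projection argument.

Several other ingredients are classical. Our estimator inverts the erasure channel, which is also the starting point of lossy population recovery \cite{MS}. What we add is the bound on its second moment. Unbiased estimation of a polynomial approximant is a standard approach to nonsmooth functionals \cite{LNS,CL}, and logarithmic rates are familiar from deconvolution \cite{Fan}. Reading injected noise as a change of objective goes back to \cite{Bishop}. Hanin and Sun \cite{HS} treat scheduled noise as stochastic optimization of time-varying proxy losses, with joint conditions on the noise and the learning rate. Theorem \ref{thm:sgd} takes the same view.

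\section{Polynomial proxy losses for learning with missing covariates}\label{sec:general}

We call $\ell$ \emph{nondegenerate} if $\ell(\cdot,y)$ is not minimized at $0$ for some label $y$. Without this property $w=0$ is always optimal and there is nothing to learn. The rate turns out to be governed by the singularities of the loss, for which we use the following terminology.

\begin{definition}\label{def:knot}
The loss has a \emph{knot of order} $\alpha\in\{1,2\}$ if there are a label $y_0$, numbers $|s_0|\le\frac12$, $0<r\le\frac18$, $J\ne0$, and a polynomial $Q$ of degree at most $\alpha$ such that
\[
\ell(s,y_0)=Q(s)+J\,(s-s_0)_+^\alpha\qquad\text{for }|s-s_0|\le r.
\]
\end{definition}

Up to a normalizing factor, the common losses fall into three groups. Labels lie in $\{\pm1\}$ for classification and in $[-1,1]$ for regression.
\begin{itemize}
\item \textbf{Piecewise linear losses:} The absolute and quantile losses have knots of order $1$. So does the hinge loss $(\gamma-ys)_+$ with $0<\gamma\le\frac12$, which is the usual hinge loss on the ball of radius $1/\gamma$. These are the subject of \S\ref{sec:linear}.
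\item \textbf{Piecewise quadratic losses:} The Huber loss with threshold at most $1$ and the squared hinge loss $(\gamma-ys)_+^2$ have knots of order $2$. These are the subject of \S\ref{sec:quadratic}.
\item \textbf{Analytic losses:} The squared and exponential losses are entire. The pseudo-Huber, log-cosh and logistic losses are real analytic but not entire.
\end{itemize}

\subsection{A general debiasing theorem}

Suppose first that the derivative of the loss is a polynomial $P$. Let $F:\R^d\to\R^d$ be the unique multilinear map (affine in each variable) with
\[
F(b)=P(\ip w{b\odot x})\;b\odot x\qquad\text{for }b\in\{0,1\}^d,
\]
and define
\begin{equation}\label{eq:G}
G_P:=F(o/q).
\end{equation}
For $P$ of degree one this is the debiased least squares gradient of \cite{MN,SBDJ}. Since \eqref{eq:G} extrapolates outside the cube in every observed coordinate, one might expect its variance to grow with $d$. The next theorem shows that only the degree matters.

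\begin{theorem}\label{thm:debias}
Let $P$ have degree at most $M$ and satisfy $|P|\le1$ on $[-2,2]$, and let $\|w\|,\|x\|\le1$. Then $G_P$ can be computed from $w$, $o$ and $o\odot x$ in $O(d(M+1)^2)$ arithmetic operations, and
\[
\E_o[G_P]=P(\ip wx)\,x,\qquad \E_o\|G_P\|^2\le q^{-16M-1}.
\]
\end{theorem}

The bound tends to $1$ as $q\to1$. This is what allows our final rate to be sharp even when very few entries are missing.

To handle a general loss, we add noise to the prediction. Extend $\ell(\cdot,y)$ affinely beyond $[-1,1]$, using its one-sided slopes at $\pm1$. For odd $k\ge1$, let $N_k/3$ have density proportional to $(T_k(u)/u)^4$ on $[-1,1]$, where $T_k$ is the Chebyshev polynomial. This is a form of Jackson's kernel. The \emph{proxy loss}
\[
\overline\ell_k(s,y):=\E\,\ell(s-N_k,y)
\]
is convex and lies within $O(1/k)$ of $\ell$. Because the noise has a polynomial density, the proxy is itself a polynomial on $[-2,2]$ (Lemma \ref{lem:proxy}). Given learning rates $\eta_t>0$ and odd integers $k_t$, we start from $w_1=0$ and set
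\begin{equation}\label{eq:update}
w_{t+1}=\Pi(w_t-\eta_tG_t),\qquad \overline w_n=\frac{\sum_{t\le n}\eta_tw_t}{\sum_{t\le n}\eta_t}.
\end{equation}
Here $\Pi$ is the projection onto the unit ball, and $G_t$ is \eqref{eq:G} computed on the $t$-th example with $w=w_t$ and $P=\overline\ell_{k_t}'(\cdot,y_t)$.

\begin{theorem}\label{thm:sgd}
For every $d$ and $\cD$, the output of \eqref{eq:update} satisfies
\[
\E\,\cL(\overline w_n;\cD)-\min_{\|w\|\le1}\cL(w;\cD)\le\frac{1+\sum_{t\le n}\eta_t^2q^{-64k_t}+2\sum_{t\le n}\eta_te_t}{2\sum_{t\le n}\eta_t}
\]
with $e_t=19/k_t$. If every $\ell'(\cdot,y)$ is $L$-Lipschitz, we may take $e_t=37L/k_t^2$.
\end{theorem}

In particular, the excess risk tends to zero uniformly in $d$ and $\cD$ whenever
\[
k_t\to\infty,\qquad\sum_t\eta_t=\infty,\qquad\sum_t\eta_t^2q^{-64k_t}<\infty.
\]
The first condition removes the bias of the proxy, and the second lets the iterates reach the optimum. The third ties the two schedules together: with a polynomially decaying learning rate, it allows $k_t$ to grow only like $(\log t)/\Lambda$.

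\subsection{Convergence rates and the classification of losses}

Tuning the schedules for a given horizon yields our general upper bound.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that $\cR(n,q)\le C\eps_n$ for every convex $1$-Lipschitz loss, every $n\ge1$ and every $q\in(0,1)$. If every $\ell'(\cdot,y)$ is $L$-Lipschitz and $\eps_n\le\frac1{64}$, then also
\[
\cR(n,q)\le CL\eps_n^2+\sqrt{(1+\Lambda\sqrt n)/n}.
\]
\end{theorem}

At fixed $q$ these rates are logarithmic, so it is natural to ask which losses permit more. Let $\varphi:\R\to\R$ be any convex function, and consider either the margin loss $\varphi(ys)$ with $y\in\{\pm1\}$ or the regression loss $\varphi(s-y)$ with $|y|\le1$. Let $\cR_B(n,q)$ be defined like $\cR(n,q)$, with the learner and the comparator both in the ball of radius $B$.

\begin{theorem}\label{thm:class}
Fix any $q\in(0,1)$ and suppose that the loss is nondegenerate.
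\begin{enumerate}
\item[(a)] The function $\varphi$ is real analytic on $\R$ if and only if for every $B>0$ there is $c>0$ with $\cR_B(n,q)=O(n^{-c})$.
\item[(b)] The function $\varphi$ extends to an entire function if and only if $\cR_B(n,q)=O(n^{-1/2})$ for every $B>0$.
\end{enumerate}
\end{theorem}

The classification does not depend on $q$. For example, an infinitely differentiable loss that fails to be analytic at one point has no dimension-free polynomial rate at large radius, however small the fraction of missing entries.

\section{Special Case: Piecewise Linear Losses}\label{sec:linear}

For support vector machines and quantile regression, the general bound cannot be improved.

\begin{theorem}\label{thm:linear}
Suppose that $\ell$ is nondegenerate and has a knot of order $1$. There are $c,C>0$, depending only on $\ell$, such that for all $n\ge1$ and $q\in(0,1)$,
\begin{equation}\label{eq:lin1}
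c\,\eps_n\le\cR(n,q)\le C\eps_n.
\end{equation}
The lower bound holds already for $\cR(n,q,d)$ with $d\ge C\eps_n^{-2}$. Moreover, for every $d\ge2$,
\begin{equation}\label{eq:lin2}
\frac cd\min\Big\{1,\frac1{\sqrt{nq^d}}\Big\}\le\cR(n,q,d)\le\min\Big\{1,\frac1{\sqrt{nq^d}}\Big\}.
\end{equation}
\end{theorem}

By \eqref{eq:lin1}, the complete-data rate $n^{-1/2}$ survives exactly when $1-q=O(n^{-1/2})$. At fixed $q$, reaching a small excess risk $\eps$ in all dimensions takes $\exp(\Theta(\Lambda/\eps))$ examples.

The theorem also measures the two remedies from the introduction. The upper bound in \eqref{eq:lin2} comes from discarding incomplete examples, which is therefore optimal within a factor $O(d)$. For least squares, by contrast, debiasing gains a factor exponential in $d$ \cite[\S4.4]{SBDJ}. Zero imputation changes the risk of each $w$ by at most $(1-q)\E\sum_j|w_jx_j|\le1-q$, so SGD on imputed data has excess risk at most $2(1-q)+n^{-1/2}$. By \eqref{eq:lin1}, no method improves on this guarantee by more than a factor $O(\log n)$ in high dimension.

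We briefly describe the lower bound, which is proved in Appendix \ref{app:lower}. We arrange $m$ covariates so that, at a reference predictor, every prediction lies at distance at least a constant times $1/m$ from the knot. One more covariate is correlated, with an unknown sign, with the side of the knot on which the prediction falls. Knowing this sign lowers the risk by order $1/m$. However, an example carries no information about the sign unless all $m$ covariates are observed, which has probability $q^m$. Taking $m$ of order $(\log n)/\Lambda$ then gives the rate at fixed $q$.

The difficulty is to hide the side of the knot with constant correlation. Parity on the Boolean cube is invisible after one erasure, but its correlation with a threshold of the sum is only $O(m^{-1/2})$. Lemma \ref{lem:hide} removes this loss by using integer coordinates with a band-limited distribution.

The logarithmic rate is not an effect of requiring the learner to output a linear predictor.

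\begin{prop}\label{prop:improper}
Consider the absolute loss, fix $q$, and let $n$ be sufficiently large and $d=\lceil2(\log n)/\Lambda\rceil+1$. For every learner that outputs an arbitrary function $\R^d\to\R$, there is a distribution on which its expected risk exceeds $\min_{\|w\|\le1}\cL(w;\cD)$ by at least $c\Lambda/\log n$, where $c>0$ is absolute.
\end{prop}

\section{Special Case: Piecewise Quadratic Losses}\label{sec:quadratic}

The corner of a loss is often rounded off with a quadratic piece. With missing covariates this squares the rate, which remains logarithmic.

\begin{theorem}\label{thm:quadratic}
Suppose that $\ell$ is nondegenerate and has a knot of order $2$, and that the derivatives $\ell'(\cdot,y)$ are uniformly Lipschitz. There are $c,C>0$, depending only on $\ell$, such that for every $q\in(0,1)$ and all $n\ge n_0(\ell,q)$,
\[
c\Big(\frac{\Lambda}{\log n}\Big)^2\le\cR(n,q)\le C\Big(\frac{\Lambda}{\log n}\Big)^2.
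\]
\end{theorem}

Theorems \ref{thm:linear} and \ref{thm:quadratic} have a common interpretation. From $n$ incomplete examples, a learner can resolve the loss only down to the scale $\Lambda/\log n$. The minimax risk is the error made by smoothing the knot at that scale.

\section{Discussion and Limitations}

We have found the dimension-free minimax rate for convex Lipschitz losses under independent missingness, and identified the losses for which polynomial and root-$n$ rates remain possible. The upper bounds extend to known, unequal observation probabilities $q_j\ge q$, since the learner can erase further entries.

Several restrictions remain. The masks have independent coordinates, are independent of the data, and have a known law. As in \cite{SBDJ,HK}, the learned predictor is evaluated on complete examples. The lower bounds are worst case, and assumptions on the covariates may allow much faster rates. We have not optimized constants, those in the lower bounds depend on the loss, and a factor $d$ separates the two sides of \eqref{eq:lin2}. Finally, our running time counts exact arithmetic operations, and we have not studied numerical stability.

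\section*{Broader Impact}

This work is theoretical. Its lower bounds indicate that analyses of incomplete data with robust or margin-based losses depend on distributional assumptions, which should be stated and checked in applications.

\appendix

\section{Analytic lemmas}\label{app:analytic}

We write $f'$ for the right derivative of a convex function $f$. For $\varrho>1$, let $E_\varrho=\{\cos(\alpha+i\beta):\alpha,\beta\in\R,\ e^{|\beta|}<\varrho\}$ be the Bernstein ellipse. We use two classical facts of Bernstein (see e.g.\ \cite{Tre}).
\begin{itemize}
\item[(B1)] If $P$ has degree at most $M$ and $|P|\le1$ on $[-1,1]$, then $|P(\cos(\alpha+i\beta))|\le e^{M|\beta|}$.
\item[(B2)] A function holomorphic and bounded by $A$ in $E_\varrho$ equals $\sum_{j\ge0}c_jT_j$ on $[-1,1]$, with $|c_j|\le2A\varrho^{-j}$.
\end{itemize}

\subsection{Lemmas on polynomials}

\begin{lemma}\label{lem:deriv}
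If $P$ has degree at most $M$ and $|P|\le1$ on $[-2,2]$, then $|P^{(j)}|\le(4M)^j$ on $[-1,1]$ for all $j\ge1$.
\end{lemma}
\begin{proof}
We may assume $j\le M$. Let $\zeta=2\cos(\alpha+i\beta)$ lie within distance $j/(2M)\le\frac12$ of $[-1,1]$. From $2|\cos\alpha|\cosh\beta\le\frac32$ we get $|\sin\alpha|\ge\frac12$. Hence $|\beta|\le|\sinh\beta|\le|\operatorname{Im}\zeta|\le j/(2M)$, and (B1) gives $|P(\zeta)|\le e^{j/2}$. Cauchy's estimate now yields $|P^{(j)}|\le j!\,e^{j/2}(2M/j)^j\le(4M)^j$.
\end{proof}

\begin{lemma}\label{lem:proxy}
The proxy $\overline\ell_k(\cdot,y)$ is convex. On $[-2,2]$ its derivative is a polynomial of degree at most $4k-3$, bounded by $1$ in absolute value. Further, $0\le\overline\ell_k-\ell\le19/k$, and $\overline\ell_k-\ell\le37L/k^2$ if $\ell'(\cdot,y)$ is $L$-Lipschitz.
\end{lemma}
\begin{proof}
Averaging preserves convexity and the Lipschitz constant. The extended loss has derivative $\ell'(s)=c+\mu((-\infty,s])$ for a constant $c$ and a finite measure $\mu$ on $[-1,1]$. Thus
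\[
\overline\ell_k'(s)=c+\int\PP(N_k\le s-v)\,\mu(dv).
\]
For $|s|\le2$ we have $|s-v|\le3$. Since $k$ is odd, $T_k(u)/u$ is a polynomial of degree $k-1$, so on $[-3,3]$ the distribution function of $N_k$ is a polynomial of degree $4k-3$.

The identity $|T_k(\sin\alpha)|=|\sin k\alpha|$ shows that $|T_k(u)/u|\le\min\{k,1/|u|\}$ on $[-1,1]$, and that $|T_k(u)/u|\ge2k/\pi$ for $|u|\le1/k$. Therefore
\[
\E|N_k/3|^j\le\frac{(\pi/2)^4}{k^3}\int_0^\infty u^j\min\{k,1/u\}^4\,du.
\]
The integral equals $k^2$ for $j=1$ and $4k/3$ for $j=2$, so $\E|N_k|\le19/k$ and $\E N_k^2\le74/k^2$. As $N_k$ is symmetric, Jensen's inequality gives $\overline\ell_k\ge\ell$. The difference is at most $\E|N_k|$, and at most $\frac L2\E N_k^2$ in the smooth case.
\end{proof}

\subsection{Hiding a sum from every proper subset of coordinates}

For $z\in\Z^m$ write $S=z_1+\dots+z_m$.

\begin{lemma}\label{lem:hide}
There are absolute constants $K\ge1$ and $\delta\in(0,1)$ such that for every $m\ge1$ there is a permutation invariant $\psi:\Z^m\to\R$ with $\sum_z|\psi(z)|=1$ and the following properties.
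\begin{enumerate}
\item[(i)] $\psi(z)=0$ whenever $\|z\|>K\sqrt m$.
\item[(ii)] $\sum_{z_j\in\Z}\psi(z)=0$ for each $j$ and all values of the other coordinates.
\item[(iii)] $\sum_z\psi(z)\bI\{S\ge0\}\ge\delta$ and $\sum_z\psi(z)S_+\le-\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first construct a function with unbounded support, and then project it so that (i) and (ii) both hold exactly. Constants $c,C$ in this proof are absolute.

\emph{Step 1: a band-limited distribution.} Fix a smooth, even $\chi\ge0$ supported in $[-\frac\pi4,\frac\pi4]$ with $\int\chi^2=1$. Let $\hat a$ be the $2\pi$-periodic extension of $\chi*\chi$. Its Fourier coefficients
\[
a(j)=\frac1{2\pi}\Big(\int\chi(\theta)\cos(j\theta)\,d\theta\Big)^2
\]
sum to $\hat a(0)=1$. They form a symmetric probability distribution on $\Z$ with $a(0)>0$ and all moments finite. Its characteristic function $\hat a$ is nonnegative and vanishes on $\Theta:=[\frac\pi2,\frac{3\pi}2]$. Define
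\begin{equation}\label{eq:H}
H(j):=(-1)^ja(j)=\frac1{2\pi}\int_\Theta\hat a(\theta-\pi)e^{ij\theta}\,d\theta.
\end{equation}
The weight in this integral is nonnegative and has total mass $a(0)\le1$. In the rest of the proof, $z_1,\dots,z_m$ are i.i.d.\ with law $a$.

\emph{Step 2: correlations of $H(S)$.} Let $p_m=\PP(S=0)$. Since $\hat a\ge0$, Fourier inversion gives $\PP(S=j)\le p_m$ for all $j$. Chebyshev's inequality then implies $p_m\ge c/\sqrt m$. The function $\nu(j):=H(j)\PP(S=j)$ is even, and $\nu(0)=a(0)p_m$. By \eqref{eq:H},
\[
\hat\nu(\omega):=\sum_j\nu(j)e^{ij\omega}=\frac1{2\pi}\int_\Theta\hat a(\theta-\pi)\,\hat a(\theta+\omega)^m\,d\theta\ge0,\qquad\hat\nu(0)=0.
\]
Evenness and $\sum_j\nu(j)=0$ give the first of the two relations
\begin{equation}\label{eq:corr1}
\E[H(S)\bI\{S\ge0\}]=\tfrac12a(0)p_m,\qquad\E|H(S)|\le p_m,
\end{equation}
and $\sum_j|H(j)|=1$ gives the second. Fej\'er's identity $|j|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos j\omega}{1-\cos\omega}d\omega$ gives
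\begin{equation}\label{eq:corr2}
\E[H(S)S_+]=\frac12\sum_j|j|\nu(j)=-\frac1{4\pi}\int_{-\pi}^\pi\frac{\hat\nu(\omega)}{1-\cos\omega}\,d\omega\le-\frac{\nu(0)}4=-\frac{a(0)p_m}4.
\end{equation}

\emph{Step 3: restricting the support.} Let $\cU$ be the subspace of the complex Hilbert space $L^2(a^{\otimes m})$ consisting of functions that vanish for $\|z\|>K\sqrt m$ and have mean zero in each variable separately. We claim that, for all $K$ above an absolute constant,
\begin{equation}\label{eq:dist}
\dist(H(S),\cU)\le\frac C{K^4m}.
\end{equation}
By \eqref{eq:H} and Minkowski's inequality, it suffices to prove this bound for $e^{i\theta S}$, uniformly in $\theta\in\Theta$.

The function $e(j)=e^{i\theta j}$ has mean zero and norm one in $L^2(a)$. For integers $l\ge0$, let $V_l\subset L^2(a)$ be the space of mean-zero functions supported in $[-l,l]$. These spaces are nested and $V_0=\{0\}$. Truncate $e$ to $[-l,l]$ and restore the mean by changing the value at $0$. With $\tau_l=\PP(|z_1|>l)$, this shows that
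\[
\dist(e,V_l)^2\le\tau_l+\tau_l^2/a(0).
\]
Hence $e=\sum_{l\ge1}e_l$, where $e_l$ is the orthogonal projection of $e$ onto $V_l\cap V_{l-1}^\perp$. Define a random variable $R$ by $\PP(R=l)=\|e_l\|^2$. Then $\PP(R>l)=\dist(e,V_l)^2\le C\tau_l$, so $\E R^8\le C$ uniformly in $\theta$.

Now expand
\[
e^{i\theta S}=\sum_{l_1,\dots,l_m}e_{l_1}\otimes\dots\otimes e_{l_m}.
\]
The terms are mutually orthogonal, and those with $\sum_jl_j^2\le K^2m$ lie in $\cU$. For i.i.d.\ copies $R_j$ of $R$ and $K^2\ge2\E R^2$, it follows that
\[
\dist(e^{i\theta S},\cU)^2\le\PP\Big(\sum_jR_j^2>K^2m\Big)\le\frac{\E\big(\sum_j(R_j^2-\E R^2)\big)^4}{(K^2m/2)^4}\le\frac C{K^8m^2}.
\]
This proves \eqref{eq:dist}.

\emph{Step 4: normalization.} Let $\Psi$ be the orthogonal projection of $H(S)$ onto $\cU$. It is real and permutation invariant, because conjugation and permutations preserve both $\cU$ and $H(S)$. We have $\|S_+\|_{L^2}\le C\sqrt m$. By \eqref{eq:dist} and Cauchy--Schwarz, replacing $H(S)$ by $\Psi$ changes each expectation in \eqref{eq:corr1} and \eqref{eq:corr2} by at most $C/(K^4\sqrt m)$. Since $p_m\ge c/\sqrt m$, we can fix an absolute $K$ that makes this error at most $a(0)p_m/8$ for every $m$. Then $0<\E|\Psi|\le2p_m$, and $\psi=\Psi\,a^{\otimes m}/\E|\Psi|$ satisfies (i)--(iii) with $\delta=a(0)/16$.
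\end{proof}

\section{Analysis of debiased SGD}\label{app:upper}

\subsection{Proof of Theorem \ref{thm:debias}}

Put $t_j=w_jx_j$, so that $\sum_j|t_j|\le1$. The $i$-th coordinate of $G_P$ is $(o_i/q)\,x_iZ_i$, where $Z_i=F_i((o_j/q)_{j\ne i})$ and $F_i$ is the multilinear extension of
\[
(b_j)_{j\ne i}\longmapsto P\Big(t_i+\sum_{j\ne i}b_jt_j\Big),\qquad b_j\in\{0,1\}.
\]
If $P(s)=\sum_lc_ls^l$, then extracting coefficients of a formal power series in $\zeta$ gives
\[
Z_i=\sum_{l\le M}c_l\,l!\;[\zeta^l]\Big\{e^{\zeta t_i}\prod_{j\ne i}\Big(1+\frac{o_j}q\big(e^{\zeta t_j}-1\big)\Big)\Big\}.
\]
When $o_i=1$ this involves only observed entries. Prefix and suffix products modulo $\zeta^{M+1}$ give all the required $Z_i$ in $O(d(M+1)^2)$ operations.

For the moments, expand $F_i$ around the all-ones vector:
\[
Z_i=\sum_{A\subseteq[d]\setminus\{i\}}\partial_A\prod_{j\in A}\Big(\frac{o_j}q-1\Big),\qquad\partial_A:=\sum_{A'\subseteq A}(-1)^{|A'|}P\Big(\ip wx-\sum_{j\in A'}t_j\Big).
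\]
The variables $o_j/q-1$ are independent and centered, with variance $\lambda=(1-q)/q$. Hence
\[
\E Z_i=P(\ip wx),\qquad\E Z_i^2=\sum_A\lambda^{|A|}\partial_A^2.
\]
As $Z_i$ is independent of $o_i$, the estimator is unbiased.

The number $\partial_A$ is a finite difference of $P$ with steps $(t_j)_{j\in A}$, taken at points of $[-1,1]$. It vanishes if $|A|>M$. Set $\gamma_j=\min\{2,4M|t_j|\}$. We claim that
\[
|\partial_A|\le\prod_{j\in A}\gamma_j.
\]
Indeed, let $A_0=\{j\in A:4M|t_j|\le2\}$. Each difference in a direction outside $A_0$ costs a factor $2$ by the triangle inequality. The remaining difference is an iterated integral of $P^{(|A_0|)}$, which Lemma \ref{lem:deriv} bounds by $\prod_{j\in A_0}4M|t_j|$.

Now $\sum_j\gamma_j^2\le\sum_j8M|t_j|\le8M$. If $q\ge\frac12$, then $\lambda\le2\Lambda$ and
\[
\E Z_i^2\le\prod_j(1+\lambda\gamma_j^2)\le e^{8\lambda M}\le q^{-16M}.
\]
If $q<\frac12$, then $1<\lambda\le1/q$ and $e^8\le2^{12}\le q^{-12}$, so
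\[
\E Z_i^2\le\lambda^M\prod_j(1+\gamma_j^2)\le q^{-M}e^{8M}\le q^{-13M}.
\]
In both cases $\E\|G_P\|^2=q^{-1}\sum_ix_i^2\,\E Z_i^2\le q^{-16M-1}$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:sgd}}

We use the standard analysis of projected SGD. Abbreviate $\cL=\cL(\cdot\,;\cD)$ and let $w^*$ minimize it over the unit ball. Consider any gradient estimates with $\E\|G_t\|^2\le v_t$ and
\begin{equation}\label{eq:inexact}
\ip{\E[G_t\mid w_t]}{w_t-w^*}\ge\cL(w_t)-\cL(w^*)-e_t.
\end{equation}
Since $\Pi$ is nonexpansive,
\[
\E\|w_{t+1}-w^*\|^2\le\E\|w_t-w^*\|^2-2\eta_t\big(\E\cL(w_t)-\cL(w^*)-e_t\big)+\eta_t^2v_t.
\]
Summing over $t$ and using the convexity of $\cL$, we obtain
\begin{equation}\label{eq:sgd}
\E\cL(\overline w_n)-\cL(w^*)\le\frac{1+\sum_t\eta_t^2v_t+2\sum_t\eta_te_t}{2\sum_t\eta_t}.
\end{equation}
For constant $v_t=v$ and $e_t=e$, the choice $\eta_t=(nv)^{-1/2}$ makes the right side $\sqrt{v/n}+e$.

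For the estimates in \eqref{eq:update}, Theorem \ref{thm:debias} and Lemma \ref{lem:proxy} allow $v_t=q^{-64k_t}$. They also show that $\E[G_t\mid w_t]$ is the gradient at $w_t$ of the convex proxy risk $\overline\cL_t(w)=\E\,\overline\ell_{k_t}(\ip wx,y)$. Since $\cL\le\overline\cL_t\le\cL+e_t$ on the unit ball, \eqref{eq:inexact} holds. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:upper}}

If $\eps_n>\frac1{64}$, output $w=0$, whose excess risk is at most $1$. Otherwise put $u=\Lambda\sqrt n$, and let $k$ be the largest odd integer not exceeding $1/(64\eps_n)=\log(1+u)/(64\Lambda)$. Then $k\ge1/(192\eps_n)$ and $q^{-64k}\le1+u$. With $k_t=k$ and the constant learning rate above, the excess risk is at most
\[
\sqrt{(1+u)/n}+19/k,
\]
and $19/k$ may be replaced by $37L/k^2$ in the smooth case. Finally, $\log(1+u)\le u/\sqrt{1+u}$ shows that $\sqrt{(1+u)/n}=\Lambda\sqrt{1+u}/u\le\eps_n$. \hfill$\square$

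\section{Analysis of lower bounds}\label{app:lower}

\subsection{From hidden correlations to excess risk}

The next lemma is a hypercube argument in the style of Assouad. We also use that $\cR(n,q,d)$ is nondecreasing in $d$, as one sees by padding with zeros.

\begin{lemma}\label{lem:reduce}
For every nondegenerate loss $\ell$ there is $\rho>0$ with the following property. Let $f=\ell(\cdot,y_0)$ for some label $y_0$. Let $t\in\R^m$ be an exchangeable random vector with $\sqrt m\|t\|\le\frac58$, let $s=\sum_jt_j$, and let $T$ be a random variable on the same space with $|T|\le\kappa\le1$. Let $p\ge1$ be an integer and $0<b\le1/(4\sqrt p)$. For an independent mask $o\in\{0,1\}^m$, define
\[
\cI=\E\big[(\E[T\mid o,o\odot t])^2\big],\qquad\Delta=\E\Big[f(s)-\frac{1+T}2f(s-b)-\frac{1-T}2f(s+b)\Big].
\]
Then
\[
\cR(n,q,m+p)\ge\rho\Big(\Delta-3\kappa b\sqrt{nq\cI/p}\Big).
\]
\end{lemma}
\begin{proof}
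\emph{The distributions.} Fix $\sigma\in\{\pm1\}^p$. To generate a \emph{main} example, draw $(t,T)$, an independent uniform index $j\in[p]$, and a sign $\xi$ with conditional mean $\sigma_jT$. With $\mathbf e_j$ the $j$-th basis vector of $\R^p$, output
\[
x=\Big(\tfrac43\sqrt m\,t,\ 2b\sqrt p\,\xi\,\mathbf e_j\Big),\qquad y=y_0.
\]
Then $\|x\|^2\le\frac{25}{36}+\frac14<1$. Let $\mathbf u=(1,\dots,1)/\sqrt m$ and consider the points
\[
w^0=(\tfrac34\mathbf u,\,0),\qquad w^\sigma=\Big(\tfrac34\mathbf u,\,-\frac\sigma{2\sqrt p}\Big)
\]
of the unit ball. Their predictions on a main example are $s$ and $s-b\sigma_j\xi$. By exchangeability, the first block of the subgradient $\E[f'(s)x]$ equals $g\mathbf u$, where $|g|\le1$ and $g$ does not depend on $\sigma$.

We cancel this block with a second kind of example. By nondegeneracy there is a label $y_1$ such that $\ell'(\cdot,y_1)$ is nonzero and of constant sign near $0$. For a small fixed $a>0$, the two \emph{anchor} examples $((\pm a\mathbf u,0),y_1)$ therefore have subgradients at $w^0$ that are multiples of $(\mathbf u,0)$ with opposite signs. Their lengths are at least some $A=A(\ell)>0$. Let $\cD_\sigma$ be the mixture of main examples, with weight $\rho'$, and the appropriate anchor, chosen so that the first block of the subgradient vanishes. The anchor and the weight do not depend on $\sigma$, and $\rho'\ge\rho:=A/(1+A)$.

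\emph{The excess risk.} The resulting subgradient of $\cL(\cdot\,;\cD_\sigma)$ at $w^0$ is $(0,\,2\rho'b\beta\sigma/\sqrt p)$, where $\beta=\E[Tf'(s)]$ satisfies $|\beta|\le\kappa$. Also, $\cL(w^0;\cD_\sigma)-\cL(w^\sigma;\cD_\sigma)=\rho'\Delta$. Writing $w'$ for the last $p$ coordinates of $w$, convexity gives
\begin{equation}\label{eq:excess}
\cL(w;\cD_\sigma)-\cL(w^\sigma;\cD_\sigma)\ge\rho'\Big(\Delta+\frac{2b\beta}{\sqrt p}\ip\sigma{w'}\Big)\qquad\text{for }\|w\|\le1.
\end{equation}

\emph{The information.} Draw $\sigma$ uniformly. For each example, reveal in addition its type and, if it is a main example, its index $j$. Call the resulting sample $\mathcal Z$. Compare one observation with the reference law in which $\xi$ is an independent uniform sign. The two laws differ only through the conditional law of $\xi$ when the coordinate carrying it is observed, an event of probability at most $q$. On that event $\xi$ has conditional mean $\sigma_j\E[T\mid o,o\odot t]$.

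A sign with mean $\mu$ has Kullback--Leibler divergence between $\mu^2/2$ and $\mu^2$ from a uniform sign. The upper estimate shows that the mutual information satisfies $I(\sigma;\mathcal Z)\le nq\cI$. The lower estimate and the independence of the $\sigma_j$ give
\[
\E\big\|\E[\sigma\mid\mathcal Z]\big\|^2\le2\sum_jI(\sigma_j;\mathcal Z)\le2I(\sigma;\mathcal Z)\le2nq\cI.
\]
Hence $|\E\ip\sigma{\hat w'}|\le\sqrt{2nq\cI}$ for every learner. Averaging \eqref{eq:excess} proves the lemma when its right side is positive, and otherwise there is nothing to prove.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}

The upper bound in \eqref{eq:lin1} is Theorem \ref{thm:upper}. For the upper bound in \eqref{eq:lin2}, either output $0$ or apply \eqref{eq:sgd} to $G=q^{-d}\bI\{o=(1,\dots,1)\}\,\ell'(\ip wx,y)\,x$, for which $v=q^{-d}$ and $e=0$.

For the lower bounds, take $y_0,s_0,r,J$ from Definition \ref{def:knot}. Convexity forces $J>0$. Fix $m\ge1$, $0<h\le r/(2Km)$ and $0<\kappa\le1$. With $\psi$ from Lemma \ref{lem:hide}, draw $z$ from $|\psi|$ and set
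\[
t_j=hz_j+\frac{s_0+h/2}m,\qquad T=\kappa\sgn\psi(z),\qquad b=\frac h2.
\]
Property (i) gives $\sqrt m\|t\|\le hKm+\frac12+\frac h2\le\frac58$ and $|S|\le Km$. Since $s=s_0+h(S+\frac12)$, the interval $[s-b,s+b]$ lies in $[s_0-r,s_0]$ or in $[s_0,s_0+r]$. The function $f$ is affine there, so by (ii) and (iii),
\[
\Delta=b\,\E[Tf'(s)]=b\kappa J\sum_z\psi(z)\bI\{S\ge0\}\ge b\kappa J\delta.
\]
By (ii), the conditional mean of $T$ is zero whenever a coordinate of $t$ is missing, so $\cI=\kappa^2q^m$. Lemma \ref{lem:reduce} now gives, for integers $1\le p\le1/(4h^2)$,
\begin{equation}\label{eq:master}
\cR(n,q,m+p)\ge\frac{\rho\kappa h}2\Big(J\delta-3\kappa\sqrt{nq^{m+1}/p}\Big).
\end{equation}
From now on take $h=c_1/m$, where $c_1=\min\{r/(2K),J\delta/9\}\le\frac1{16}$.

To prove \eqref{eq:lin2}, choose $m=d-1$, $p=1$ and $\kappa=\min\{1,J\delta/(6\sqrt{nq^d})\}$. The bracket in \eqref{eq:master} is then at least $J\delta/2$, as required.

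To prove \eqref{eq:lin1}, put $u=\Lambda\sqrt n$ and choose
\[
\kappa=1,\qquad m=\Big\lceil\frac{2\log(1+u)}\Lambda\Big\rceil\le\frac3{\eps_n},\qquad p=\Big\lfloor\frac1{4h^2}\Big\rfloor\ge\frac1{8h^2}.
\]
Using $q^{m/2}\le1/(1+u)$ and $\log(1+u)\ge u/(1+u)$, we find
\[
3\sqrt{nq^{m+1}/p}\le9c_1\frac{\sqrt n\,q^{m/2}}m\le\frac{9c_1u}{2(1+u)\log(1+u)}\le\frac{J\delta}2.
\]
Thus $\cR(n,q,m+p)\ge\rho c_1J\delta\,\eps_n/12$, and the dimension satisfies $m+p\le C\eps_n^{-2}$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:improper}}

Let $m=d-1$ and $h=1/(16Km)$. For $z$ in the support of $\psi$ and $\xi\in\{\pm1\}$, set $t_j=hz_j+h/(2m)$, $s=h(S+\frac12)$ and $x=(\frac43\sqrt m\,t,\,h\xi)$. Labels lie in $\{-1,0,1\}$. Let $\pi(\cdot\mid s)$ give mass $\frac12$ to the label $\sgn s$ and mass $\frac14$ to each of the others. For $\sigma\in\{\pm1\}$ define the probability distribution
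\[
\cD_\sigma(z,\xi,y)=\tfrac12|\psi(z)|\,\pi(y\mid s)+\tfrac18\,\sigma\xi\,\psi(z)\big(\bI\{y=0\}-\bI\{y=-1\}\big).
\]
The risk of an arbitrary predictor $\Phi$ splits accordingly as $\cL_0(\Phi)+\sigma A(\Phi)$, where
\[
A(\Phi)=\tfrac18\sum_{z,\xi}\xi\,\psi(z)\big(|\Phi(x)|-|\Phi(x)+1|\big)\in[-\tfrac14,\tfrac14].
\]
Under $\pi(\cdot\mid s)$ the expected loss of any prediction is at least $\frac34$, with equality between $0$ and $\sgn s$. So $\cL_0(\Phi)\ge\frac34$. The linear predictor $w^\sigma=(\frac34\mathbf u,-\frac\sigma2)$ predicts $s-\sigma\xi h/2$, which lies in that range. For this predictor, $\cL_0=\frac34$ and
\[
\sigma A=-\frac h8\sum_z\psi(z)(\sgn s-1)=-\frac h4\sum_z\psi(z)\bI\{S\ge0\}\le-\frac{h\delta}4.
\]
By (ii), the law of an observation does not depend on $\sigma$ if any of the first $m$ coordinates is missing. The two laws of the sample are therefore within total variation distance $nq^m\le1/n$. For uniform $\sigma$, every learned predictor $\hat\Phi$ thus has $\E[\sigma A(\hat\Phi)]\ge-1/(4n)$. Its average excess risk is at least $h\delta/4-1/(4n)$, which is at least $c\Lambda/\log n$ for large $n$. \hfill$\square$

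\subsection{Proof of Theorem \ref{thm:quadratic}}

At fixed $q$ we have $\eps_n\sim2\Lambda/\log n$, and the square root in Theorem \ref{thm:upper} is $O(n^{-1/4})$. This gives the upper bound.

For the lower bound, let $m=\lceil3(\log n)/\Lambda\rceil$, which is at least $2$ for large $n$, and let $h=r/(2Km)$. Draw $z$ from $|\psi|$ and set
\[
t_j=hz_j+s_0/m,\qquad T=-\sgn(J)\sgn\psi(z).
\]
Then $\sqrt m\|t\|\le\frac58$, $s=s_0+hS$ and $\cI=q^m$. Because $m\ge2$, property (ii) makes $\psi$ orthogonal to every affine function of $z$. Hence (iii) gives
\[
\E[Tf'(s)]=-2|J|h\sum_z\psi(z)S_+\ge2|J|\delta h.
\]
Let $L\ge|J|$ be a Lipschitz constant for $f'$ and put $b=|J|\delta h/L\le h$. Taylor's formula gives $\Delta\ge2|J|\delta hb-Lb^2/2\ge|J|\delta hb$. Applying Lemma \ref{lem:reduce} with $p=\kappa=1$ and using $nq^m\le n^{-2}$, we obtain
\[
\cR(n,q)\ge\rho b\big(|J|\delta h-3/n\big).
\]
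For large $n$ this is at least $\rho J^2\delta^2h^2/(2L)\ge c(\Lambda/\log n)^2$. \hfill$\square$

\section{Analysis of analytic losses}

This section proves Theorem \ref{thm:class}. A convex function on $\R$ is locally Lipschitz. So for each $B$ there is a constant $C_B$ such that $\ell_B(s,y):=\ell(Bs,y)/C_B$ is $1$-Lipschitz on $[-1,1]$ for all labels. The loss $\ell_B$ is nondegenerate, and $\cR_B$ is $C_B$ times its minimax risk on the unit ball. Constants $A,C$ below may depend on $\varphi$, $B$ and $q$, but not on $n$, $d$, $m$ or $M$.

\subsection{Analyticity is sufficient}

Suppose that $\varphi$ is real analytic. By compactness there is $\varrho>1$ such that the functions $\ell_B'(\cdot,y)$ are holomorphic and uniformly bounded in $2E_\varrho$. (We do not use the affine extension of \S\ref{sec:general} here.) If $\varphi$ is entire, $\varrho$ may be taken arbitrarily large. By (B2),
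\[
\ell_B'(s,y)=\sum_{j\ge0}c_j(y)T_j(s/2)\quad\text{on }[-2,2],\qquad|c_j(y)|\le A\varrho^{-j}.
\]
Let $P$ be the sum of the terms with $j\le M$. The estimator $G_P$ is linear in $P$, so Theorem \ref{thm:debias} applies term by term. Its bias has norm at most $C\varrho^{-M}$, which gives \eqref{eq:inexact} with $e_t=2C\varrho^{-M}$. By \eqref{eq:sgd},
\[
\cR_B(n,q)\le\frac C{\sqrt n}\sum_{j\le M}\varrho^{-j}q^{-8j}+C\varrho^{-M}.
\]
The choice $M=\lfloor(\log n)/(32\Lambda)\rfloor$ gives the polynomial rate $O(n^{-1/4}+n^{-(\log\varrho)/(32\Lambda)})$. If $\varphi$ is entire, take $\varrho>q^{-8}$. The sum is then bounded independently of $M$, and $M=\lceil\log_\varrho n\rceil$ gives $O(n^{-1/2})$.

\subsection{Analyticity is necessary}

We show that a fast learner forces a localized Fourier transform of the derivative of the loss to be exponentially small. The cutoffs are repeated convolutions of intervals, as in the classical Fourier characterization of analyticity \cite[\S8.4]{Hor}.

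\begin{lemma}\label{lem:inverse}
Let $\ell$ be nondegenerate, convex and $1$-Lipschitz on $[-1,1]$, and suppose that $\cR(n,q)=O(n^{-c_0})$ for some $0<c_0\le1$. There is $\varrho>1$, depending only on $c_0$ and $q$, such that each $f=\ell(\cdot,y_0)$ agrees on $[-\frac14,\frac14]$ with a function holomorphic in $\frac14E_\varrho$.
\end{lemma}
\begin{proof}
Fix $m\ge1$. Let $U$ be uniform on $[-\frac12,\frac12]$ and $z_1,\dots,z_m$ uniform on $[-1,1]$, all independent. Set $t_j=U/m+z_j/(8m)$, so that $\sqrt m\|t\|\le\frac58$. The density $\chi_m$ of $s=\sum_jt_j$ is at most $1$, equals $1$ on $[-\frac14,\frac14]$, vanishes outside $[-\frac58,\frac58]$, and has total variation at most $2$. Let $g_m=\chi_mf'$ and $\hat g_m(\omega)=\int g_m(v)e^{i\omega v}dv$. The total variation of $g_m$ is at most $4$, so
\begin{equation}\label{eq:bv}
|\hat g_m(\omega)|\le\min\{1,4/|\omega|\}.
\end{equation}

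\emph{High frequencies are small.} Fix $|\omega|\ge16m$ with $\beta:=|\hat g_m(\omega)|>0$. Let $T=\cos(\omega s+\vartheta)$, with the phase $\vartheta$ chosen so that $\E[Tf'(s)]=\beta$. We have $|\E e^{i\omega z_j/(8m)}|\le\frac12$. So, given $U$, the mask and the observed $z_j$, the conditional mean of $T$ is at most $2^{-\#\{j:o_j=0\}}$ in absolute value. By Jensen's inequality,
\[
\cI\le\theta^m,\qquad\theta:=q+\frac{1-q}4<1.
\]
The first-order Taylor remainders of the convex function $f$ are nonnegative, and the measure $f''$ has mass at most $2$ on $(-1,1)$. Thus, for $0<b\le\frac14$,
\[
\Delta\ge b\beta-\E\big[f(s+b)+f(s-b)-2f(s)\big]=b\beta-\int\E(b-|s-v|)_+\,f''(dv)\ge b\beta-2b^2.
\]
Lemma \ref{lem:reduce} with $b=\beta/4$ and $p=\kappa=1$ yields
\[
\cR(n,q)\ge\frac{\rho\beta}4\Big(\frac\beta2-3\sqrt{n\theta^m}\Big).
\]
Take $n=\lfloor\theta^{-m/2}\rfloor$. Either $\beta\le12\theta^{m/4}$, or $\rho\beta^2/16\le\cR(n,q)\le C\theta^{c_0m/2}$. In both cases, with $a=\frac{c_0}4\log(1/\theta)$,
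\begin{equation}\label{eq:small}
|\hat g_m(\omega)|\le Ce^{-am}\qquad\text{for all }|\omega|\ge16m.
\end{equation}
Note that $0<a<1$, since $\frac14<\theta<1$.

\emph{Polynomial approximation.} Let $\Gamma_m$ be the inverse Fourier transform of $\hat g_m\bI\{|\omega|<16m\}$. By Plancherel's theorem, \eqref{eq:bv} and \eqref{eq:small},
\[
\|g_m-\Gamma_m\|_{L^2(\R)}^2\le\int_\R\min\{Ce^{-am},4/|\omega|\}^2\,d\omega=16Ce^{-am}.
\]
By \eqref{eq:bv} we also have $|\Gamma_m^{(j)}|\le(16m)^{j+1}$ on $\R$. On $[-\frac14,\frac14]$, the Taylor polynomial of $\Gamma_m$ at $0$ of degree $32m-1$ therefore has error at most
\[
16m\,\frac{(4m)^{32m}}{(32m)!}\le16m\Big(\frac e8\Big)^{32m}.
\]
On this interval $g_m=f'$. Hence, for every $m$, the distance in $L^2[-\frac14,\frac14]$ from $f'$ to the polynomials of degree less than $32m$ is $O(e^{-am/2})$.

It follows that the $j$-th coefficient of $f'$ in the orthonormal Legendre basis of this interval is $O(e^{-aj/64})$. The $j$-th basis polynomial is $O(\sqrt{j+1})$ on the interval. By (B1), the Legendre series converges locally uniformly in $\frac14E_\varrho$ for $\varrho=e^{a/64}$. Its sum is holomorphic there and equals $f'$ almost everywhere on the interval. Integrating proves the lemma.
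\end{proof}

To finish, apply Lemma \ref{lem:inverse} to $\ell_B$, with $y_0=1$ for a margin loss and $y_0=0$ for a regression loss. A polynomial rate at radius $B$ implies that $\varphi$ agrees on $[-\frac B4,\frac B4]$ with a function holomorphic in $\frac B4E_\varrho$. If this holds for every $B$, then $\varphi$ is real analytic. If the rate is $O(n^{-1/2})$ for every $B$, then $\varrho$ does not depend on $B$. The ellipses $\frac B4E_\varrho$ are then nested and exhaust $\mathbb C$, and the extensions agree by the identity theorem, so $\varphi$ is entire. This proves Theorem \ref{thm:class}. \hfill$\square$

\begin{thebibliography}{99}\small
\bibitem{ABDS} A.~Ayme, C.~Boyer, A.~Dieuleveut and E.~Scornet. Naive imputation implicitly regularizes high-dimensional linear models. \emph{ICML}, 2023.
\bibitem{Bishop} C.~M. Bishop. Training with noise is equivalent to Tikhonov regularization. \emph{Neural Computation}, 1995.
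\bibitem{BIVW} A.~Bogdanov, Y.~Ishai, E.~Viola and C.~Williamson. Bounded indistinguishability and the complexity of recovering secrets. \emph{CRYPTO}, 2016.
\bibitem{BHK} B.~Bullins, E.~Hazan and T.~Koren. The limits of learning with missing data. \emph{NIPS}, 2016.
\bibitem{BT} M.~Bun and J.~Thaler. A nearly optimal lower bound on the approximate degree of $\mathrm{AC}^0$. \emph{FOCS}, 2017.
\bibitem{CL} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 2011.
\bibitem{CSS10} N.~Cesa-Bianchi, S.~Shalev-Shwartz and O.~Shamir. Efficient learning with partially observed attributes. \emph{ICML}, 2010.
\bibitem{CSS11} N.~Cesa-Bianchi, S.~Shalev-Shwartz and O.~Shamir. Online learning of noisy data. \emph{IEEE Transactions on Information Theory}, 2011.
\bibitem{CS} J.~R. Cook and L.~A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. \emph{Journal of the American Statistical Association}, 1994.
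\bibitem{Fan} J.~Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics}, 1991.
\bibitem{GS} F.~Genans and E.~Scornet. Increasing missingness to reduce bias: Richardson-SGD with missing data. arXiv:2605.19641, 2026.
\bibitem{HS} B.~Hanin and Y.~Sun. How data augmentation affects optimization for linear regression. \emph{NeurIPS}, 2021.
\bibitem{HK} E.~Hazan and T.~Koren. Linear regression with limited observation. \emph{ICML}, 2012.
\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 1999.
\bibitem{LW} P.-L. Loh and M.~J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Annals of Statistics}, 2012.
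\bibitem{MN} A.~Ma and D.~Needell. Stochastic gradient descent for linear systems with missing data. \emph{Numerical Mathematics: Theory, Methods and Applications}, 2019.
\bibitem{MS} A.~Moitra and M.~Saks. A polynomial time algorithm for lossy population recovery. \emph{FOCS}, 2013.
\bibitem{RVSP} J.~Ray Choudhury, K.~A. Verchand, R.~J. Samworth and A.~Pananjady. Assumption-lean logistic regression with missing covariates. arXiv:2610.07292, 2026.
\bibitem{SBDJ} A.~Sportisse, C.~Boyer, A.~Dieuleveut and J.~Josse. Debiasing averaged stochastic gradient descent to handle missing values. \emph{NeurIPS}, 2020.
\bibitem{Tre} L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\end{thebibliography}

\end{document}
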